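# Positional Encodings Turn Persistent Homology into Exact-Match Attention on Connected Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Persistent homology (PH) layers are meant to give graph networks global information, yet their power has mostly been measured by which graphs they tell apart. We determine what they can compute. We study networks in the style of PiPE (Verma et al., 2025) on connected $n$-node graphs. Filtrations read the node states, each node receives its own persistence pair, and width is counted in bits.

We show that the elder rule can deliver $\Theta(n)$ messages at once, even across a single edge. Given an $O(\log n)$-bit positional encoding (PE) and random bits, RePHINE layers of width $w$ simulate exact-match attention on $O(\log n)$-bit keys and values in depth $O(\log n/\log w)$, for $\log^4 n\le w\le n$. Without a virtual node, this depth is optimal. The network can also build the encoding itself in depth $O(\log^2 n)$.

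It follows that, at polylogarithmic depth and width, RePHINE networks are equivalent to message passing with exact-match attention. If the arboricity is polylogarithmic and the local maps are efficient, they solve exactly the problems that have parallel algorithms with near-linear work and polylogarithmic time. These include computing Laplacian PEs under a relative eigengap. Vertex-color filtrations, with a suitable PE, have the same power at polylogarithmic degree but not on all trees. Message passing with a virtual node lacks this power under any PE.

## 1. Introduction

Message-passing networks move information one edge at a time, so they struggle when distant nodes must exchange many bits (Loukas, 2020; Alon & Yahav, 2021). Positional encodings, attention and persistent homology are three responses. PH enters through layers that learn a filtration and return a persistence pair to each node, as in TOGL (Horn et al., 2022) and RePHINE (Immonen et al., 2023).

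Verma et al. (2025) asked how PE and PH compare, and what is gained by combining them. They exhibited graphs that one method separates and the other does not, and proposed PiPE, which alternates PH and message passing on top of a base PE. Separation results leave the main question open. Once a PE identifies the nodes, large enough message-passing networks can already compute any function of a connected graph (Loukas, 2020). The benefit of PH must then lie in the depth and width that it saves.

We measure this benefit. One might expect a persistence layer to supply only connectivity information, such as one summary per component. In fact it supplies a communication network. The death time of a node is the value of an edge that may be far away, and that edge can write a message in the low digits of its value. A PE lets all nodes coordinate so that each hears the sender it wants.

| Network of polylogarithmic depth and width | Power on connected graphs |
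|---|---|
| Message passing, virtual node, any PE | Cannot detect a repeated attribute on a path (Proposition 3.1) |
| Vertex-color PH, cell encoding | Equals fast parallel algorithms at polylogarithmic degree (Theorem 4.6); fails on double stars (Proposition 3.1) |
| RePHINE, random bits only | Equals attention networks; equals fast parallel algorithms at polylogarithmic arboricity (Theorem 4.6) |

*Overview of the results. The equalities concern networks with efficient local maps.*

Our contributions are as follows.

1. **(Mechanism)** We turn the elder rule into a router and simulate exact-match attention at optimal depth.
2. **(Characterization)** We identify the computational power of PiPE up to polylogarithmic factors. In particular, on sparse graphs with a relative eigengap, PH computes Laplacian PEs from random bits.
3. **(Separations)** We show that no PE can replace PH, and that edge filtrations can need exponentially less depth than vertex filtrations.

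## 2. Background

**Notation.** Graphs are simple and connected, and the number $n$ of nodes is large. We write $d_{\max}$ for the maximum degree and $\Delta=I-D^{-1/2}AD^{-1/2}$ for the normalized Laplacian. The *arboricity* is the least number of forests that cover the edges. It is bounded for trees, planar graphs and graphs of bounded degree. Logarithms are binary, and *polylog* means at most a fixed power of $\log n$. Throughout, $c\ge1$ is an arbitrary constant on which hidden constants may depend.

### 2.1. Networks and positional encodings

Node $v$ starts with an attribute, a base PE and independent random bits. In each layer it updates its state $h_v$ from the old state and what it receives. Message passing delivers the coordinatewise sum and minimum of messages $\mathrm{Msg}(h_v,h_u)$ from the neighbors $u$. Messages are tuples of fixed-length nonnegative integers. A *virtual node* also delivers a sum and a minimum over all nodes. Networks have no virtual node unless we say so.

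The *depth* $L$ is the number of layers. The *width* $w\ge\log n$ bounds the number of bits in a state. It also bounds the total number of bits that a node or edge sends, receives or uses as filtration values in one layer.

A network is *efficient* if one algorithm, given $n$ and the layer index, evaluates its local maps in time polynomial in $w$. Such maps are Boolean circuits, and hence ReLU networks, of size polynomial in $w$. All our constructions are efficient. Our lower bounds allow arbitrary maps.

### 2.2. Persistent homology on graphs

A filtration gives each edge an integer value $g(h_u,h_v)$, symmetric in $u$ and $v$, and each node an integer priority $\alpha(h_v)$. A node with smaller priority is *older*. By the elder rule, node $v$ receives the death time

$$d(v)=\min\{\tau:\ v\text{ is joined to an older node by edges of value at most }\tau\},$$

with $d(v)=\infty$ for the oldest node. A layer may use several filtrations. We consider the two descriptors used in PiPE.

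- **RePHINE** chooses $g$ and $\alpha$ independently. It also reports the least value of an incident edge, which message passing supplies. Using that value to break ties amounts to appending it to $\alpha$.
- **Vertex-color (VC)** filtrations have $\alpha=f$ and $g(h_u,h_v)=\max\{f(h_u),f(h_v)\}$ for a single function $f$.

In dimension one, a node receives a sum of embeddings of the values of its cycle-creating edges. These are the edges outside the minimum spanning tree. Our constructions use dimension zero only.

Remaining ties are broken by an ordering of the nodes, and a network must be correct for every ordering.

PiPE keeps attributes and positional embeddings in separate streams and filters only the latter. We use one stream, so filtrations may read attributes, as in TOGL. On unattributed graphs this makes no difference.

### 2.3. Attention and parallel algorithms

In an *exact-match attention* layer, each node $v$ supplies a key $\kappa_v$, a query $\kappa'_v$ and a value $y_v$. It receives the sum, or the minimum, of the values $y_u$ with $\kappa_u=\kappa'_v$. An *attention network* combines message passing with such layers, using several heads if needed. Its nodes are numbered $0,\dots,n-1$ in an arbitrary way.

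A *fast parallel algorithm* runs on a randomized shared-memory machine (a priority CRCW PRAM) with $n\cdot\mathrm{polylog}\,n$ processors in polylog time. Words have polylog length, and word operations are computable in polylog time. The graph is given as an edge list. Sorting, prefix sums, connected components, minimum spanning trees, tree rooting and subtree sizes all have such algorithms on inputs of size $n\cdot\mathrm{polylog}\,n$ (JáJá, 1992).

A *problem* specifies the acceptable node labelings of each attributed graph, in a way that is invariant under isomorphism. Attributes and labels have polylog length. To *solve* it is to succeed with probability $1-o(1)$, uniformly over inputs, numberings and valid encodings.

## 3. Shortcomings of PE and of restricted PH

All proofs are in Appendix B.

In the problem DUPLICATE, attributes lie in $\{1,\dots,2n\}$, and every node must report whether two nodes have the same attribute. Two attention layers solve it.

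An *arbitrary PE* is any function of the unattributed graph and of random bits. It may have any length, and all local maps may read it at no cost in width. The *double star* consists of two stars on $n/2$ nodes each, with their hubs joined by an edge.

**Proposition 3.1.** *Let $n$ be even. Suppose that a network with a virtual node and an arbitrary PE solves* DUPLICATE *on $G$ with probability at least $2/3$.*

- *S1. If it uses no PH and $G$ is a path, then $Lw=\Omega(n)$.*
- *S2. If it uses VC filtrations and $G$ is the double star, then $Lw=\Omega(n)$.*
- *S3. If it uses RePHINE filtrations with at most $q$ distinct edge values each and $G$ is a path, then $Lwq=\Omega(n)$.*

A virtual node does not let message passing compute Laplacian PEs cheaply either.

**Proposition 3.2.** *Consider a network with a virtual node, no PH, and only random bits as input. Suppose that on the path it outputs a unit Fiedler vector of $\Delta$, of either sign, with entrywise error at most $1/n$ and probability at least $2/3$. Then $L^2w=\Omega(n)$.*

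Unrestricted RePHINE layers solve both tasks at polylog depth and width, as we show next.

## 4. Routing with the elder rule

Consider the path $u_2,u_1,z,v_1,v_2$. Give its four edges, from left to right, the values $23,17,10,20$. Starting from $z$, the nodes arrive in the order $v_1,u_1,v_2,u_2$. Declare each arrival older than all previous ones. Then $v_1$ dies at time $17$ and $v_2$ dies at time $23$. So $v_1$ has read the digit $7$ written by $u_1$, and $v_2$ has read the digit $3$ written by $u_2$. This works for any number of pairs, and on any tree.

**Lemma 4.1 (Relay).** *Let $T$ be a rooted spanning tree. Let $t$ be an injective integer function on the nodes that is zero at the root and increases from parent to child. Give the edge from $v$ to its parent the value $t(v)$, and give non-tree edges a value larger than all of these. Let $Q$ be a set of non-root nodes. Give $v\in Q$ the priority $-t(v)$, and all other nodes the priority $0$. Then, for every $v\in Q$,*

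$$d(v)=\min\{t(u):u\in Q,\ t(u)>t(v)\},$$

*where the minimum of the empty set is $\infty$.*

To choose who hears whom, we need two large parts of the tree whose arrivals can be interleaved freely.

**Tree encoding.** Take a spanning tree whose root is numbered $0$. Number the other nodes $1,\dots,N$, where $N=n-1$, and call them *ports*. We require a split into *sides* $\{1,\dots,a\}$ and $\{a+1,\dots,N\}$ such that:

- each side has at least $N/5$ ports;
- the parent of each port is the root or a smaller port on the same side.

The encoding of a node consists of its number, its parent's number, and $a$. It has $O(\log n)$ bits.

Every connected graph with $n\ge6$ has a tree encoding. Root any spanning tree at a centroid, so that each branch has at most $n/2$ nodes. Add branches to the first side until it has at least $N/5$ ports. It then has at most $N/5+n/2\le4N/5$ ports. Number each side in order of depth.

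**Cell encoding.** For VC filtrations, choose a maximal set of *centers* at pairwise distance at least three. The *cell* of a center contains the center and its neighbors. Every remaining node is adjacent to a neighbor of some center, and joins the cell of one such center. Cells are connected and have at most $d_{\max}^2+1$ nodes. The encoding of a node consists of:

- its number in $\{0,\dots,n-1\}$, the number of its center, and the number of cells;
- one of $d_{\max}^2+1$ colors, different from the colors of all other nodes within distance two;
- a tree encoding of its cell in the adjacency graph of cells, if there are at least six cells.

This also has $O(\log n)$ bits. The ports are now the centers of the non-root cells.

**Lemma 4.2 (Shift).** *Fix an integer $s$ and a length $b\ge\log n$. Given a tree encoding, two RePHINE layers of width $O(b)$ deliver a $b$-bit message from every port $i$ to port $i+s$, whenever that port exists. Given a cell encoding with at least six cells, $O(1)$ VC layers of width $d_{\max}^{O(1)}b$ do the same. All filtration values have $O(\log n)$ bits.*

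Shifts suffice to emulate a butterfly network, which gives our main construction.

**Theorem 4.3 (PH simulates attention).** *Let $b\ge\log n$, and let $B$ be a power of two with $2\le B\le n$. On every connected graph with a tree encoding, a RePHINE network of*

$$\text{depth }O(\log n/\log B)\quad\text{and}\quad\text{width }O(B^2b\log^2 n)$$

*computes an exact-match attention layer on $b$-bit keys, queries and values, with probability at least $1-n^{-c}$. Given a cell encoding, a VC network does the same with the width multiplied by $d_{\max}^{O(1)}$.*

For $b=O(\log n)$ and $\log^4n\le w\le n$, we can take $B=w^{\Omega(1)}$, and the RePHINE depth is $O(\log n/\log w)$. In particular, width $n^{\varepsilon}$ gives constant depth. No PE allows a better bound.

**Theorem 4.4 (The depth is optimal).** *Suppose that a RePHINE or VC network with an arbitrary PE and no virtual node computes exact-match attention with sums on the path, with probability at least $2/3$. Then $L=\Omega(\log n/\log w)$.*

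For RePHINE, the encoding need not be supplied.

**Theorem 4.5 (PH builds its own encoding).** *A RePHINE network of depth and width $O(\log^2n)$, given only random bits, computes a tree encoding of any connected graph with probability at least $1-n^{-c}$.*

### 4.1. Analysis

A persistence layer can in turn be computed in parallel, so the simulation gives an exact characterization.

**Theorem 4.6 (The power of PiPE).** *Consider efficient networks of polylog depth and width.*

1. *On connected graphs, RePHINE networks whose only base PE is random bits solve exactly the same problems as attention networks.*
2. *On connected graphs of polylog arboricity, these are exactly the problems solved by fast parallel algorithms.*
3. *On connected graphs of polylog maximum degree, they are also exactly the problems solved by VC networks with a cell encoding.*

By S2, the degree bound in part 3 cannot be replaced by an arboricity bound. Part 2 turns any fast parallel algorithm into a PiPE network. One example is the encoding that PiPE usually takes as its input.

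**Corollary 4.7 (PH computes Laplacian PE).** *Let $0<\gamma\le1$, with $k$ and $1/\gamma$ polylog. Consider connected graphs of polylog arboricity for which the eigenvalues $0=\lambda_0<\lambda_1\le\cdots$ of $\Delta$ satisfy $\lambda_{k+1}\ge(1+\gamma)\lambda_k$. A RePHINE network of polylog depth and width, given only random bits, outputs the rows of an $n\times k$ matrix with the following property. With probability $1-o(1)$, it is within $n^{-c}$ in operator norm of an orthonormal basis of the span of the first $k$ nontrivial eigenvectors.*

The cost does not depend on the diameter or on the absolute eigengap. On a path, $\lambda_2/\lambda_1\to4$, so the corollary applies with $k=1$, in contrast with Proposition 3.2.

Thus, once cost is counted, the comparison between PE and PH becomes one-sided in this setting. PH with random bits reproduces the Laplacian PE, whereas by S1 no PE lets message passing reproduce PH.

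## 5. Conclusion and Limitations

On connected graphs, RePHINE layers with random features have the power of exact-match attention, up to polylog factors. On sparse graphs this is the power of parallel algorithms with near-linear work.

These results show that suitable weights exist. They do not show that training finds them. The router relies on node-level pairs and on finely resolved filtration values, and S3 shows that coarse filtrations cannot replace these. We do not simulate dense softmax attention. For VC filtrations we assume that the cell encoding is supplied, and we leave open whether a VC network can build it.

## A. Related works

**Persistent homology on graphs.** Horn et al. (2022), Immonen et al. (2023), Ballester & Rieck (2024) and Verma et al. (2025) study which graphs PH distinguishes. Recent work on topological graph learning includes Akbari et al. (2026), Ji et al. (2026) and Franco et al. (2026). Bendich et al. (2020) treat the sensitivity of persistence pairings as an instability to be smoothed away. We use that sensitivity to communicate, and know of no earlier such use.

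**Networks as parallel computers.** Loukas (2020) related message passing to distributed computing, and Proposition 3.1 follows his use of communication complexity. Sanford et al. (2024) related Transformers to massively parallel computation. Liu et al. (2025) extended this to fast forms of attention, including exact matching. Theorem 4.6 is a counterpart of these results for PH.

**Connectivity as a primitive.** The Minor-Aggregation model (see Ghaffari & Zuzic, 2022) and reconfigurable circuits (Emek et al., 2024) communicate through connected components. They pass only polylog bits per round across a bridge, so they cannot implement Lemma 4.2 on a path in polylog rounds.

**Borrowed tools.** Hashing and combining on a butterfly follows Ranade (1991) and Augustine et al. (2019). Tree contraction is due to Miller & Reif (1985), and the peeling argument to Barenboim & Elkin (2010). Computing death times in parallel is close to computing single-linkage dendrograms (Dhulipala et al., 2024).

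## B. Proofs

### B.1. Proof of Proposition 3.1

Deciding whether two subsets of $\{1,\dots,m\}$ intersect requires $\Omega(m)$ bits of communication, even with shared randomness and error $1/3$ (Kalyanasundaram & Schnitger, 1992).

Let $m=n/2$. The middle edge of $G$ splits the nodes into two halves, held by Alice and Bob. Alice gives her $i$-th node the attribute $i$ if $i$ is in her set, and $m+i$ otherwise. Bob uses $i$ and $2m+i$ in the same way. A duplicate exists exactly when the sets intersect.

Both players know the PE and all random bits. We break ties in favor of Alice's nodes. The graph is a tree, so there are no one-dimensional features.

**S1.** In each layer, the players exchange the states of the two ends of the middle edge and their partial aggregates for the virtual node. This takes $O(w)$ bits and lets each update their own half. Hence $Lw=\Omega(n)$.

**S2.** For each filtration $f$, the players also exchange the least value of $f$ on their halves. Each then knows, for each of their nodes $v$, whether the other half contains an older node. The path from $v$ to any such node has maximum value equal to the maximum of $f$ over $v$ and the two hubs. So they can compute $d(v)$, again with $O(w)$ bits per layer.

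**S3.** For each filtration, each player sends every edge value $\tau$ that occurs in their half. With it they send the least priority in their half that is joined to their end of the middle edge by edges of value at most $\tau$. This determines all death times in the other half and takes $O(qw)$ bits per layer. ∎

### B.2. Proof of Proposition 3.2

We may assume $L\le n/100$. Number the path $0,\dots,n-1$. The Fiedler vector is proportional to $\sqrt{\deg v}\,\cos(\pi v/(n-1))$. Its entries have opposite signs on the first and last thirds of the path, where their magnitude is $\Omega(n^{-1/2})$.

Choose $r=\Omega(n/L)$ nodes in each of these thirds so that their radius-$L$ neighborhoods are disjoint and avoid the ends of the path.

There are at most $2^{Lw}$ sequences of outputs of the virtual node. If one such sequence is hard-wired into the network, the outputs at the $2r$ chosen nodes are independent and identically distributed. The probability that they are positive in one third and negative in the other is then at most $2\cdot4^{-r}$.

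The real run agrees with one of these hard-wired runs. A union bound gives $2^{Lw}\cdot2\cdot4^{-r}\ge2/3$, so $Lw=\Omega(n/L)$. ∎

### B.3. Proof of Lemma 4.1

Take a threshold $\tau\ge0$ below the value of the non-tree edges. Since $t$ increases from parent to child, the nodes with $t\le\tau$ form one component and all other nodes are isolated. The nodes older than $v\in Q$ are exactly the $u\in Q$ with $t(u)>t(v)$. Such a node $u$ first shares a component with $v$ at threshold $t(u)$. ∎

### B.4. Proof of Lemma 4.2

We may assume $|s|\le N$. Cut the messages into pieces of $\lceil\log n\rceil$ bits and treat the pieces in parallel. Let $y_i$ be the piece held by port $i$.

**Across sides.** Let $S$ be one side and $S'$ the other. Define

$$t(i)=(N+i+s,\,1,\,y_i)\quad(i\in S),\qquad t(j)=(N+j,\,0,\,0)\quad(j\in S'),$$

and read these triples lexicographically as positive integers of $O(\log n)$ bits. Let $t=0$ at the root.

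The times are distinct and increase along each side, so they increase from parent to child. The states at the ends of an edge show whether it is a tree edge and which end is the child. So this is a valid RePHINE filtration.

Apply Lemma 4.1 with $Q$ the set of all ports. If $j\in S'$ and $j-s\in S$, the next time after $t(j)$ is $(N+j,1,y_{j-s})$. Hence $j$ reads its piece from $d(j)$.

**Within a side.** Split the side into at most four intervals, none longer than the other side. Shift each interval onto an initial segment of the other side, and then shift it back to its destination. This takes two layers and $O(1)$ filtrations per piece.

**VC filtrations.** Neighbors of a node have distinct colors. If each message is placed in the slot of its sender's color, the sum reveals all messages. So data can be shared within any fixed distance in $O(1)$ layers, at a factor $d_{\max}^{O(1)}$ in width. In particular, each center can tell its cell the time $t$ defined above.

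Set $f=0$ on the root cell. In every other cell, set $f=-t$ at the center and $f=t$ elsewhere.

At a negative threshold only centers are present, and they are pairwise non-adjacent. At a threshold $\tau\ge0$, the cells with $t\le\tau$ are entirely present and form one component, because each is adjacent to its parent cell. The only other nodes present are the centers of later cells. They are isolated, since all their neighbors lie in their own cells.

The nodes older than a port are the centers of later cells. So each port dies at the time of the next cell, exactly as before. ∎

### B.5. Proof of Theorem 4.3

**Records.** Each node makes a record from its key and value. It makes a second record from its query and a neutral value ($0$ for sums, a symbol $\infty$ for minima). It suffices to return to every record the aggregate of all records with the same key.

With a tree encoding, port 1 is a child of the root and takes over the root's records. Each port then holds at most $M=4$ records.

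With a cell encoding, each port collects the records of its cell, and port 1 also collects those of the adjacent root cell. This takes $O(1)$ layers and gives $M=4(d_{\max}^2+1)$. If there are fewer than six cells, the diameter is bounded and local sharing already computes the attention layer.

**The butterfly.** Let $N$ be the number of ports, $H=\lceil\log_BN\rceil$ and $P=B^H<BN$. Position $x\in\{0,\dots,P-1\}$ is hosted by port $(x\bmod N)+1$, so each port hosts at most $B$ positions. The records of port $i$ start at position $i-1$.

In *step $j$*, each position sends a message to all positions that differ from it only in the $j$-th base-$B$ digit. This needs fewer than $2B$ shifts of positions, and each of those is two shifts of ports. By Lemma 4.2, a step takes $O(1)$ layers.

**Hashing.** Let $K=6M+\lceil(c+3)\log n\rceil$. Port 1 uses its random bits to draw a polynomial of degree less than $K$ over a binary field whose elements have $O(b)$ bits. Truncating its values gives a $K$-wise independent uniform hash $\eta$ from keys to positions. Steps $1,\dots,H$ broadcast the polynomial.

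**Routing.** Run steps $1,\dots,H$ again. Each position sends its table of records. In step $j$, a position keeps those records, received or its own, for which the $j$-th digit of $\eta(\kappa)$ equals its own $j$-th digit. It merges records with equal keys.

Each record follows exactly one route. After step $H$, position $\eta(\kappa)$ therefore holds the full aggregate for key $\kappa$. Positions remember their tables, so running the steps in reverse returns each aggregate to all its records.

**Table sizes.** After step $j$, a given position can hold records from only $B^j$ starting positions. These have at most $MB^j$ distinct keys. A key arrives only if $j$ digits of its hash take prescribed values. The probability that at least $K$ keys arrive is therefore at most

$$\binom{MB^j}{K}B^{-jK}\le(eM/K)^K\le2^{-K}\le n^{-c-3}.$$

There are at most $n^3$ pairs of a position and a step. So, with probability at least $1-n^{-c}$, every table has fewer than $K$ entries.

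**Cost.** A table takes $O(Kb)$ bits. Each port sends and receives $O(B^2Kb)$ bits per step, and stores $O(HBKb)$ bits. For $M=4$, both are $O(B^2b\log^2n)$. For VC filtrations there is a further factor $d_{\max}^{O(1)}$. The depth is $O(H)=O(\log n/\log B)$. ∎

### B.6. Proof of Theorem 4.4

We use the following result (Razborov, 1987; Smolensky, 1987). There is a constant $C$ such that, if an unbounded fan-in AND/OR/NOT circuit of size $S$ and depth $\delta$ agrees with $n$-bit parity on at least $2/3$ of the inputs, then $(C\log S)^{\delta}\ge\sqrt n/C$.

Let all keys and queries be equal, and let the values be bits. The last bit of any node's output is then the parity. Fix the PE and the random bits so that this bit is correct on at least $2/3$ of the inputs. We may assume $L\le n$.

On a path, every local map, including message aggregation, depends on $O(w)$ bits. So does every comparison of priorities or edge values. Each is thus a constant-depth circuit of size $2^{O(w)}$.

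The statement $d(v)\le\tau$ says that, for some node $u$, the node $u$ is older than $v$ and every edge between them has value at most $\tau$. This is an OR of ANDs of comparisons. Each bit of $d(v)$ is an OR, over at most $2^{O(w)}$ values $\tau$, of the statements "$d(v)\le\tau$ and not $d(v)\le\tau-1$".

Since $w\ge\log n$, the whole network is a circuit of depth $O(L)$ and size $2^{O(w)}$. The cited bound gives $L\log w=\Omega(\log n)$. ∎

### B.7. Proof of Theorem 4.5

Each node uses $O(\log n)$ random bits as an identifier. These are distinct with probability at least $1-n^{-c-1}$.

**Step 1: communication along disjoint paths.** Suppose that the states mark node-disjoint paths, each node knowing its neighbors on its path. Give all other edges a very large value, and make the ends of the paths older than all other nodes.

First give the path edges the value $1$, and order the ends by identifier. Exactly one end of each path dies at time $1$, so the two ends acquire distinct roles.

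To send a positive integer $y$, one end makes itself older than the other and changes the value of its own path edge to $y$. The other end dies at time $y$. So the ends of all paths can exchange $O(\log n)$ bits in $O(1)$ layers. One-node paths need no communication.

**Step 2: tree contraction.** Let $F$ be a forest in $G$, with each edge recorded by one of its ends. Nodes carry weights, to be combined by sum or by minimum. At most one node per tree is *pinned*.

Initially all nodes are *live*. We maintain *links*, which are paths of $F$ between live nodes through dead nodes only. Initially the links are the edges of $F$. They always form one tree on the live nodes of each tree of $F$, and their interiors are disjoint paths. Interior nodes know their two neighbors on the link. The ends of an interior store the link's length and weight. A link without interior has length one and neutral weight.

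By Step 1 and message passing, a live node can send a message through all its links and aggregate the messages that arrive. A node with at most two links can read them individually.

In each round, every live node tosses a coin. An unpinned node with one or two links is removed if it shows heads and all its link-neighbors show tails.

- If it has two links, they merge. Their lengths add, and the new link's weight combines both link weights with the weight of the removed node.
- If it has one link, its weight and the link's weight are added to the other end. The dead node next to that end marks the link as closed.

In both cases the removed node sends the new data along its links. A round takes $O(1)$ layers.

A tree with $m\ge2$ live nodes has at least $m/2+1$ nodes with at most two links. Each unpinned one is removed with probability at least $1/8$. So the expectation of $m-1$ shrinks by a factor of $15/16$ or better in each round. After $O(\log n)$ rounds, with probability at least $1-n^{-c-2}$, each tree has one live node, which holds the total weight.

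Nodes record their roles in all rounds, using $O(\log^2n)$ bits. Now replay the rounds backwards. Each removed node hears from the link-neighbors it had at its removal, which have already been processed. This has three uses.

- It broadcasts each tree's total weight.
- It computes depths from a pinned root. The depth of $v$ is the minimum, over these neighbors $u$, of the depth of $u$ plus the link's length.
- With unit weights, it computes subtree sizes. The size at $v$ is its weight at removal, plus, if it had a deeper link-neighbor $u$, the weight of that link and the size at $u$.

**Step 3: a spanning tree.** Run Borůvka's algorithm, ordering edges by the identifiers of their ends. In each phase, Step 2 labels each tree by its least identifier. Message passing and Step 2 then find its least outgoing edge, which the end inside the tree records. After $\lceil\log n\rceil$ phases there is one tree, and each node has recorded $O(\log n)$ edges.

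**Step 4: the sides.** Pin the node with the least identifier, and compute depths and subtree sizes. The deepest node whose subtree has more than $n/2$ nodes is a centroid. Make it the root and recompute the depths, which determine the parents.

Apply Step 2 to the tree without its root, to label each branch by the identifier of its top node. By binary search, find the least threshold such that the branches with labels up to it contain at least $N/5$ ports. These form the first side. As shown in Section 4, both sides have at least $N/5$ ports.

**Step 5: the numbers.** Give each port the $O(\log n)$-bit label $\ell(v)=(\text{side},\text{depth},\text{identifier})$. Labels are distinct and increase from parent to child. It remains to compute their ranks.

A *$j$-block* is a nonempty class of ports whose labels agree except in the last $j$ bits. Its *head* is its port with the least label.

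To find the heads, use the edge values of Lemma 4.1 with $t=\ell$. Make later blocks older, make smaller labels older within a block, and make the root youngest. Then $v$ dies at time $\ell(v)$ exactly when it is not a head.

Now take $t(v)=(\ell(v),\text{message})$, and let $Q$ be the heads of the $j$-blocks. By Lemma 4.1, each head hears the label and message of the next head. We use this in two passes.

*Increasing $j$.* Each head learns the size of its block. A head adds the size of the next $j$-block to its own if both lie in the same $(j+1)$-block.

*Decreasing $j$.* Each head $v$ learns the number $s(v)$ of ports with label at least $\ell(v)$. At the top level, $s=N$. Suppose that $v$ heads a $j$-block but not a $(j+1)$-block. Then the next $j$-head $u$, if there is one, heads a $(j+1)$-block and already knows $s(u)$. So $s(v)$ is the size of the $j$-block of $v$ plus $s(u)$, with $s(u)=0$ if there is no such $u$.

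At $j=0$ every port is a head, and its number is $N+1-s(v)$. Message passing supplies the parent's number, and Step 2 supplies $a$.

In total we use $O(\log n)$ contractions and $O(\log n)$ further layers. This gives the stated depth, width and failure probability. ∎

### B.8. Proof of Theorem 4.6

We prove three simulations and then combine them.

**(a) Attention networks simulate shared memory.** Each node hosts polylog many processors and stores all their past writes, of which there are polylog many. Its input counts as a write at time zero.

A stored write supplies its address as a key. Its value is the triple (reversed time, processor number, content). A read supplies its address as a query and takes the minimum, which is the latest write of highest priority. One head for each pair of a stored-write slot and a read slot simulates a machine step.

If the arboricity is at most $\rho$, the network can also load the edge list. In every subgraph, at least half of the nodes have degree at most $4\rho$. So $O(\log n)$ rounds of deleting such nodes delete them all. On deletion, a node learns its at most $4\rho$ remaining neighbors by successive minima and writes these edges to memory. Prefix sums compact the list.

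**(b) Fast parallel algorithms compute death times on trees.** Suppose that the edge values have $b$ bits, where $b$ is polylog. For a dyadic interval $I$ of values, let $G_I$ consist of the edges with values in $I$. Rename each end of such an edge as the oldest node joined to it by edges of value less than $\min I$. For the full interval, no renaming is needed.

Let $I$ have lower half $I_0$ and upper half $I_1$. The graph $G_{I_0}$ inherits its names from $G_I$. To obtain $G_{I_1}$, replace each name by the oldest name in its component of $G_{I_0}$, leaving it unchanged if it does not occur there.

Each edge lies in one interval per level. So a whole level takes one connectivity computation on $n-1$ edges, whose vertices are pairs of an interval and a name.

After $b$ levels we have every $G_{\{\tau\}}$. Its names are nodes that are alive just before $\tau$. The nodes that die at $\tau$ are exactly those that are not the oldest in their component of $G_{\{\tau\}}$.

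**(c) Attention networks simulate persistence layers.** For each filtration, run Borůvka's algorithm, breaking ties by node numbers. Message passing gives each node its least edge leaving its current component. The machine from (a) selects one edge per component, merges the components and returns the new labels. This yields the minimum spanning tree without storing the other edges.

At every threshold, that tree has the same components as the graph. So (b) gives the death times. Root the tree and tell each node its parent. One message-passing layer then recognizes the cycle-creating edges and forms the one-dimensional features.

**Part 1.** Theorem 4.5 supplies a tree encoding, and hence a numbering. Theorem 4.3 with $B=2$ then simulates each attention head at polylog cost. A union bound covers the polylog many heads and layers. The converse is (c).

**Part 2.** By (a), an attention network simulates any fast parallel algorithm. Conversely, the graph has $n\cdot\mathrm{polylog}\,n$ edges. The machine can evaluate all local maps and aggregate the messages by sorting and prefix operations. It computes persistence features from a minimum spanning tree and (b). So it simulates any efficient RePHINE network.

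**Part 3.** A cell encoding includes a numbering, so by Theorem 4.3 VC networks simulate attention networks.

Conversely, a fast parallel algorithm computes a cell encoding. The square of the graph has polylog degree, so the centers and colors can be found with the maximal independent set algorithm of Luby (1986) and his reduction of coloring to it. The tree encoding follows from a spanning tree, subtree sizes, depths and sorting. VC filtrations are a special case of RePHINE filtrations, so the simulation from Part 2 applies. ∎

### B.9. Proof of Corollary 4.7

By Theorem 4.6, it suffices to give a fast parallel algorithm.

For a connected graph with $m$ edges, $(D-A)^+$ can be applied to a vector with $m\cdot\mathrm{polylog}\,n$ work, in polylog time and with high probability (Peng & Spielman, 2014). A finite-precision version is Lemma G.1 of arXiv:2612.49689. Iterative refinement makes the error $2^{-\mathrm{polylog}\,n}$ for any prescribed polylog.

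Let $\Pi$ be the projection orthogonal to $D^{1/2}\mathbf 1$. Then

$$\Delta^+=\Pi D^{1/2}(D-A)^+D^{1/2}\Pi,$$

so we can apply $\Delta^+$ at the same cost.

We use inverse subspace iteration. Let $U$ hold the first $k$ nontrivial eigenvectors, and let $\Lambda$ hold their eigenvalues. Draw a standard Gaussian $n\times k$ matrix $\Omega$. With probability $1-o(1)$, both $\|\Omega\|$ and $\|(U^\top\Omega)^{-1}\|$ are $n^{O(1)}$. For $X=(\Delta^+)^r\Omega$,

$$\big\|X(U^\top\Omega)^{-1}\Lambda^r-U\big\|\le(\lambda_k/\lambda_{k+1})^r\,n^{O(1)}\le(1+\gamma)^{-r}n^{O(1)}.$$

For a suitable $r=O(\gamma^{-1}\log n)$, the matrix $X(X^\top X)^{-1/2}$ is therefore within $n^{-c}/2$ of an orthonormal basis of the span of $U$.

The nonzero eigenvalues of $\Delta$ lie in $[n^{-3},2]$. So the singular values of $X$ lie between $n^{-O(r)}$ and $n^{O(r)}$, and $O(r\log n)$ bits of precision suffice throughout. The algorithm uses $rk$ solves, $k^2$ inner products and one $k\times k$ inverse square root. It is thus a fast parallel algorithm. ∎
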